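# Averaging the mean-of-order-p estimators: an exact efficiency bound for the extreme value index of Pareto mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominant bias of the mean-of-order-$p$ (MOP) estimator of a positive extreme value index (EVI) $\gamma$ vanishes at the unusable order $p=1/\gamma$. We ask how much of this gain can be recovered by averaging over usable orders, and whether any other method can do better. We consider mixtures of Pareto laws whose heaviest component is isolated and whose remaining mixing density satisfies Szegő's condition. At each such law we find, with its exact constant, the smallest asymptotic shortfall of a lower confidence bound that is valid over all Pareto mixtures. It is governed by a geometric mean of the mixing density, and it is the same for every fixed threshold. A data-driven average of MOP estimators of negative order attains it within any prescribed factor, without knowledge of the second-order parameter. When the weight and the EVI of the remaining components have known bounds, we also obtain the exact minimax constant for point estimation under an equal-tailed quantile criterion.

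**Keywords:** Adaptive estimation; Efficiency bounds; Heavy tails; Mean of order $p$; Pareto mixtures; Szegő's condition.

## 1. The averaged estimators and aim of the paper

Let $U_1,\dots,U_k$ be the ratios $X_i/u$ for those observations of an i.i.d. sample that exceed a threshold $u>0$. We keep $u$ fixed, condition on $k$, and let $k\to\infty$. The MOP estimators are
$$H_p=\frac{1-A_p^{-p}}{p},\qquad A_p^p=\frac1k\sum_{i=1}^kU_i^p ,$$
with the Hill estimator as the limit at $p=0$. Brilhante et al. (2013) introduced them, with an order statistic as threshold, and proved asymptotic normality for $0\le p<1/(2\gamma)$. The dominant bias is proportional to $(1-p\gamma)/(1-p\gamma-\rho)$, where $\rho$ is the second-order parameter. Their Conjecture 1 singles out $p=1/\gamma$, where this factor vanishes.

The role of that order is transparent when
$$\mathbb P(U>x)=\int x^{-\lambda}\mu(d\lambda),\qquad x\ge1. \tag{1}$$
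Let $\mathcal P$ be the class of *Pareto mixtures*, in which $\mu$ is a probability measure with $\alpha:=\min\operatorname{supp}\mu>0$. Then $\gamma=1/\alpha$. For $p<\alpha$, $H_p$ converges to
$$\int R\,d\mu\Big/\int\lambda R\,d\mu,\qquad R(\lambda)=1/(\lambda-p),$$
a weighted mean of the indices $1/\lambda$. If $\mu$ has an atom at $\alpha$, that atom receives all the weight as $p\uparrow1/\gamma$.

Such orders depend on $\gamma$, and they give $U^p$ infinite variance. We therefore imitate them with a signed weight $w$ on the negative orders, and define the *averaged MOP* (AMOP) estimator
$$\hat\gamma=\frac{\int H_pA_p^p\,w(p)\,dp}{\int A_p^p\,w(p)\,dp},\qquad\text{for which}\quad R(\lambda)=\int\frac{w(p)\,dp}{\lambda-p}. \tag{2}$$
What is the best average, and can any other procedure improve on it?

We answer this question when
$$\mu=C\delta_\alpha+\nu,\qquad C>0,\qquad \nu\text{ carried by }[\lambda_1,\infty),\qquad\lambda_1=(1-\rho)\alpha,\quad\rho<0. \tag{3}$$
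Put
$$\theta=\arccos\frac1{1-2\rho},\qquad\kappa=\frac\theta\pi,\qquad\Lambda=-\int_0^\theta\ln(2\sin x)\,dx,\qquad K_\theta=e^{\Lambda/\pi}\sin^2\theta .$$
On $[\lambda_1,\infty)$, consider the probability measure
$$\omega_0(d\lambda)=\frac{\alpha\sqrt{\lambda_1(\lambda_1-\alpha)}\;d\lambda}{(\pi-2\theta)\,\lambda(\lambda-\alpha)\sqrt{(\lambda-\lambda_1)(\lambda+\lambda_1-\alpha)}} .$$
For $\nu\ge0$, write $\nu=W\omega_0+\nu_s$ with $\nu_s$ singular, and let
$$G=\exp\int\ln W\,d\omega_0 .$$
We call $\mu$ a *Szegő mixture* if $G>0$. In that case $\lambda_1=\min\operatorname{supp}\nu$. For $z>0$, set
$$\boxed{\;\Delta_k=\gamma K_\theta\left(\frac{2G}{(1-2\kappa)C}\right)^{1-2\kappa}\left(\frac{z^2}{2\kappa Ck}\right)^{\kappa}.\;} \tag{4}$$

Fix $\varepsilon\in(0,1/2)$, and let $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$, with $\Phi$ the standard normal distribution function. A lower confidence bound $\underline\gamma$ is *valid* if
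$$\limsup_{k\to\infty}\ \sup_{\mu\in\mathcal P}\ \mathbb P_\mu\big(\underline\gamma>\gamma(\mu)\big)\le\varepsilon .$$
No useful upper bound is valid in this sense, because an undetectably small heavier component can raise $\gamma$ at will.

Our main result is that, at every Szegő mixture, $\Delta_k$ is asymptotically the best possible quantile of order $\Phi(z-z_\varepsilon)$ of the shortfall $\gamma-\underline\gamma$. No valid bound improves on it (Theorem 2). For each $c>1$, a single valid AMOP bound comes within the factor $c$ of it at every Szegő mixture (Theorem 4).

Section 2 reviews earlier work and constructs the weights. Section 3 gives the asymptotic behaviour of the AMOP estimators. Section 4 compares them with all other procedures and includes the two-sided minimax result. Section 5 gives the adaptive algorithm, and Section 6 contains some final comments.

## 2. Preliminary results

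### 2.1. A brief note on earlier work

The statistics $H_p$ were also studied by Paulauskas and Vaičiulis (2013) and Beran et al. (2014). Gomes et al. (2022) treat the orders between $1/(2\gamma)$ and $1/\gamma$. Henriques-Rodrigues et al. (2026) compare recent reduced-bias generalised means under third-order conditions. Such comparisons are made within given families of estimators.

Bounds for arbitrary estimators are known when only the size of the deviation from a Pareto tail is restricted. The best rate then has exponent $-\rho/(1-2\rho)$ (Hall and Welsh, 1984). Drees (2001) bounded the minimax risk and obtained confidence intervals of almost minimal length, which is the closest statistical precedent for our results. Minimax adaptation to $\rho$ in such classes costs a power of $\ln\ln n$ (Carpentier and Kim, 2015). The stronger structure in (1) permits the larger exponent $\kappa$ shown in Table 1.

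**Table 1.** Exponents and the constant $K_\theta$.

| $\rho$ | −0.1 | −0.25 | −0.5 | −1 | −2 |
|---|---|---|---|---|---|
| $-\rho/(1-2\rho)$ | 0.083 | 0.167 | 0.250 | 0.333 | 0.400 |
| $\kappa$ | 0.186 | 0.268 | 0.333 | 0.392 | 0.436 |
| $K_\theta$ | 0.36 | 0.64 | 0.84 | 0.96 | 1.00 |

Exponents like $\kappa$, given by a harmonic measure, are familiar in analytic continuation (Trefethen, 2020). Brown and Grabovsky (2024) found an arcsine exponent for the extrapolation of completely monotone functions. Our concern is the exact statistical constant, its dependence on the underlying law, and its adaptive attainment.

The optimality criteria come from Huber (1968), Donoho (1988, 1994) and Armstrong and Kolesár (2018). The weights imitate the asymptotic form of orthogonal polynomials (Szegő, 1975, Chapter XII). We use standard facts on outer functions and Hardy spaces (Garnett, 1981).

### 2.2. A conformal change of variable

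Let $S=\{0<\Re\zeta<\pi/2\}$, with sides $\Gamma_0=\{it\}$ and $\Gamma_1=\{\pi/2+it\}$, $t\in\mathbb R$. The map
$$\lambda(\zeta)=\frac\alpha2\Big(1+\frac{\cos\zeta}{\cos\theta}\Big)$$
takes $S$ onto $\{\Re\lambda>\alpha/2\}\setminus[\lambda_1,\infty)$ and $\theta$ to $\alpha$. It folds $\Gamma_0$ onto $[\lambda_1,\infty)$, and it takes $\Gamma_1$ onto the line $\lambda=\alpha/2+ix$.

The function $B(\zeta)=\sin(\zeta-\theta)/\sin(\zeta+\theta)$ maps $S$ conformally onto the unit disc, and we transfer Hardy spaces through it. Harmonic measure at $\theta$ is $d\omega=|B'|\,dt/(2\pi)$, that is,
$$d\omega=\frac{\sin\theta\cos\theta\,dt}{\pi(\sinh^2t+\sin^2\theta)}\ \text{ on }\Gamma_0,\qquad d\omega=\frac{\sin\theta\cos\theta\,dt}{\pi(\sinh^2t+\cos^2\theta)}\ \text{ on }\Gamma_1 .$$
Write $\ell=\gamma\lambda-1$, and let $h=\cosh t/\sin\theta$ on $\Gamma_1$. Direct substitution shows that the image of $\omega|_{\Gamma_0}$ is $(1-2\kappa)\omega_0$, and that on $\Gamma_1$
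$$|\ell|=\gamma|\lambda|,\qquad h\,d\omega=\frac{\alpha\,dx}{2\pi|\lambda|^2}. \tag{5}$$

**Lemma 1.**

(a) $\omega(\Gamma_1)=2\kappa$ and $\int_{\Gamma_1}\ln h\,d\omega=2\Lambda/\pi$.

(b) $\ell=-B\,\Xi^2$, where $\Xi$ is analytic and zero-free near $\bar S$ and $\Xi(\theta)=\sin\theta$. Moreover, $\int\ln|\ell|\,d\omega=\ln\sin^2\theta$.

(c) $(1-2\kappa)\int\ell\,d\omega_0=\kappa$.

**Proof.** On $\Gamma_1$, substitute $\tanh t=\cot\theta\tan y$, with $|y|<\theta$. Then $d\omega=dy/\pi$ and $h^2=\cos^2y/\{\sin(\theta-y)\sin(\theta+y)\}$. The integral in (a) becomes $\frac2\pi\int_0^\theta(\ln\cos y-\ln\sin2y)\,dy=2\Lambda/\pi$.

Next,
$$-\frac\ell B=\frac{\sin\frac{\zeta+\theta}2\,\sin(\zeta+\theta)}{2\cos\theta\,\cos\frac{\zeta-\theta}2}$$
is zero-free on $\bar S$, has modulus of order $e^{|\Im\zeta|}$, and equals $\sin^2\theta$ at $\theta$. A function that is harmonic near $\bar S$ and is $O(e^{|\Im\zeta|})$ equals its Poisson integral. Applied to $\ln|\ell/B|$, this gives (b). Applied to $\Re\ell$, which is $0$ at $\theta$ and $-1/2$ on $\Gamma_1$, it gives (c). □

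### 2.3. The weights and the confidence bound

Let $\mathcal A$ consist of the entire functions $D$ that are real on $\mathbb R$, positive on $[0,\pi/2]$, and $O(e^{-\delta(\Im\zeta)^2})$ on $|\Re\zeta|\le4$ for some $\delta>0$. The tuning parameters are $D\in\mathcal A$, $0<a<b$, $\tau\in\mathbb R$ and $\iota\in\{0,1\}$. For $\lambda=a+b\cos\zeta$ with $|\Re\zeta|<\pi$, put
$$R(\lambda)=\tfrac12\big\{D(\zeta)^2e^{\tau\zeta}+D(-\zeta)^2e^{-\tau\zeta}\big\}+\iota\,D(\zeta)D(-\zeta). \tag{6}$$
The right side is even in $\zeta$, so $R$ is analytic off $(-\infty,a-b]$. It decays faster than any power of $|\lambda|$. By Cauchy's formula it has the form (2), with
$$w(p)=-\pi^{-1}\,\Im R(p+i0),\qquad p\le a-b<0 .$$

Let $\phi(y)=\int e^{py}w(p)\,dp$ and $\psi(y)=\int_0^y\phi$. Both are bounded on $[0,\infty)$, and $\phi$ has Laplace transform $R$. With bars denoting averages over $Y_i=\ln U_i$, we have
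$$\hat\gamma=\bar\psi/\bar\phi,\qquad\mathbb E\psi(Y)=\int R\,d\mu,\qquad\mathbb E\phi(Y)=\int\lambda R\,d\mu . \tag{7}$$
Put $g_x=x\phi-\psi$ and $m=\|\phi\|_\infty+\|\psi\|_\infty$. Let $\hat\sigma(x)$ be the empirical standard deviation of the $g_x(Y_i)$. The AMOP lower bound is
$$\underline\gamma=\inf\Big\{x\ge0:\ \bar g_x+\frac{z_\varepsilon\hat\sigma(x)}{\sqrt k}+\frac{(1+x)\,m\ln k}{k}\ge0\Big\}. \tag{8}$$

## 3. Asymptotic behaviour of the AMOP estimators

**Proposition 1.** *For $\iota=1$, the bound (8) is valid, uniformly in the other tuning parameters. These may therefore be chosen from an independent sample.*

**Proof.** For $\lambda>0$, $\zeta$ is real or purely imaginary, so
$$R=\tfrac12\{D(\zeta)e^{\tau\zeta/2}+D(-\zeta)e^{-\tau\zeta/2}\}^2\ge0 .$$
Thus $\mathbb Eg_\gamma=\int(\gamma\lambda-1)R\,d\mu\ge0$ for every $\mu\in\mathcal P$. If $\underline\gamma>\gamma$, the inequality in (8) fails at $x=\gamma$.

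Let $s^2=\operatorname{Var}g_\gamma$ and $m'=(1+\gamma)m\ge\|g_\gamma\|_\infty$. If $s\sqrt k\le m'\sqrt{\ln k}$, Chebyshev's inequality bounds the probability of failure by $1/\ln k$. Otherwise $m'/(s\sqrt k)\le(\ln k)^{-1/2}$. Then $\hat\sigma(\gamma)/s\to1$ in probability, and the Berry–Esseen theorem bounds the probability of failure by $\varepsilon+o(1)$, both uniformly. □

For $D\in\mathcal A$, regard $|D(it)|^2$ as a function of $\lambda(it)$. Define
$$\beta(D)=\int\ell\,|D|^2d\nu,\qquad v(D)=\int_{\Gamma_1}|D|^4|\ell|^2h\,d\omega=\frac{\gamma}{2\pi}\int_{\Gamma_1}|D|^4dx .$$
Let $\beta_s(D)$ be the first integral with $\nu_s$ in place of $\nu$.

In the next theorem the law may vary with $k$, and $\nu$ may be signed, provided that (1) is a survival function. Signed measures cover the Fréchet, extreme value, generalised Pareto and Student models with $\gamma>0$. Above a high threshold, their tails are absolutely convergent sums of powers.

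**Theorem 1.** *Fix $D$ and $\iota$. Let $\mu_k=C_k\delta_{\alpha_k}+\nu_k$, where the $\nu_k$ have bounded total variation and are carried by $[a_k+b_k,\infty)$. Suppose that*
$$C_k\to C>0,\quad\alpha_k\to\alpha>0,\quad(2a_k-\alpha_k)\ln k\to0,\quad a_k+b_k\to\lambda_1>\alpha,\quad e^{\pi\tau_k}/k\to T\in(0,\infty).$$
*Put $\gamma_k=1/\alpha_k$, $\theta_k=\arccos\{(\alpha_k-a_k)/b_k\}$, and*
$$N_k=\tfrac12C\alpha D(\theta)^2e^{\tau_k\theta_k},\qquad\sigma=\tfrac12\sqrt{CTv(D)},\qquad\beta_k=\int(\gamma_k\lambda-1)R\,d\nu_k .$$
*Then $\beta_k=O(1)$ and, with $Z_k$ asymptotically standard normal,*
$$N_k(\gamma_k-\hat\gamma)=\beta_k+\sigma Z_k+o_p(1),\qquad N_k(\gamma_k-\underline\gamma)=\beta_k+\sigma(Z_k+z_\varepsilon)+o_p(1). \tag{9}$$
*Furthermore:*

(i) *If $\iota=0$ and $\|\nu_k\|\le L$, then $\limsup|\beta_k|\le\beta^*(D):=L\sup_{\Gamma_0}\ell|D|^2$.*

(ii) *If $\iota=1$ and $\mu_k=\mu\in\mathcal P$ is fixed, then $\limsup\beta_k\le\beta(D)+\beta_s(D)$.*

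**Proof.** Drop the index from $a,b,\tau$, and write $g=g_{\gamma_k}$.

*Means.* For $\lambda=a+b\cosh t$,
$$R=\Re\{D(it)^2e^{i\tau t}\}+\iota|D(it)|^2 .$$
Hence $\lambda R$ is uniformly bounded there. By (7), $\mathbb Eg=\beta_k=O(1)$ and $\mathbb E\phi=C_k\alpha_kR(\alpha_k)+O(1)\sim N_k$. Statement (i) also follows.

In (ii), the second term of $R$ contributes $\beta(D)+o(1)$. The first term contributes at most $\beta_s(D)+o(1)$ on the singular part of $\nu$. On the absolutely continuous part it contributes $o(1)$: approximate its amplitude, including the density, in $L^1$ by a smooth function of compact support in $(\lambda_1,\infty)$, and integrate by parts.

*Uniform bounds.* On the line $\Re\lambda=(a-b)/2$ we have $\cos\Re\zeta\ge-(a+b)/(2b)$. Thus $|\Re\zeta|\le\pi(1-\delta)$ for some fixed $\delta>0$. Laplace inversion along this line gives $|\phi(y)|=O(k^{1-\delta})e^{(a-b)y/2}$, and so $m=O(k^{1-\delta})$.

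*Variances.* On the line $\lambda=\alpha_k/2-ib\sinh t$ we have $\zeta=\pi/2+it+o(1/\tau)$, uniformly in $t$. Therefore, for some $\delta'>0$,
$$e^{-\pi\tau/2}R=\tfrac12D(\pi/2+it)^2e^{i\tau t}+o(1)e^{-\delta't^2}.$$
The Laplace transform of $g$ is $(\gamma_k-1/\lambda)R$, and $|\gamma_k-1/\lambda|=\gamma_k$ on this line. Put $\tilde g(y)=e^{-\pi\tau/2}e^{-\alpha_ky/2}g(y)$. Plancherel's formula gives
$$\alpha_k\int_0^\infty\tilde g^2\,dy\to v(D)/4 .$$
By inversion, $\tilde g$ is uniformly bounded. By the Riemann–Lebesgue lemma in the variable $t$, which holds uniformly on compact subsets of $L^1$, $\tilde g\to0$ locally uniformly on $[0,\infty)$. Hence
$$\sup_{\lambda\ge a+b}\int_0^\infty\tilde g(y)^2\,\lambda e^{-(\lambda-\alpha_k)y}dy\to0 .$$
So only the leading atom contributes to the limiting variance, and $k^{-1}\operatorname{Var}g\to\sigma^2$. The same argument gives $\operatorname{Var}\phi=O(k)$.

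*Conclusion.* Since $m=o(k)$, Lindeberg's theorem gives $\bar g=\beta_k+\sigma Z_k$, and $\hat\sigma(\gamma_k)/\sqrt k\to\sigma$ in probability. Also $\bar\phi/N_k\to1$ in probability. The first part of (9) follows from $\gamma_k-\hat\gamma=\bar g/\bar\phi$.

The function $\hat\sigma(\cdot)$ is Lipschitz with constant $O_p(\sqrt k)$. So all difference quotients of the function of $x$ in (8) equal $\bar\phi+O_p(1)$, uniformly. Its value at $\gamma_k$ is $\bar g+z_\varepsilon\sigma+o_p(1)$. This gives the second part. □

## 4. Asymptotic comparison with all other procedures

### 4.1. The best average

By (9), the quantity to minimise is $(\beta+z\sigma)/N_k$. The best value of $T$ is
$$T=\frac1{Cv}\Big(\frac{4\kappa\beta}{(1-2\kappa)z}\Big)^2,\qquad\text{for which}\quad\beta+z\sigma=\frac\beta{1-2\kappa}. \tag{10}$$
With this value,
$$\frac{2\gamma(\beta+z\sigma)}{CD(\theta)^2(kT)^\kappa}=\frac{J(D)}{K_\theta G^{1-2\kappa}}\,\Delta_k,\qquad J(D):=\frac{\beta(D)^{1-2\kappa}}{D(\theta)^2}\Big(\frac{v(D)}{2\kappa}\Big)^\kappa . \tag{11}$$
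Let $J^*$ denote $J$ with $\beta^*$ in place of $\beta$.

**Lemma 2.** *For $\nu\ge0$, $\inf_{\mathcal A}J=K_\theta G^{1-2\kappa}$. Also, $\inf_{\mathcal A}J^*\le K_\theta L^{1-2\kappa}$. Both infima may be taken over a sequence $D_1,D_2,\dots$ that does not depend on $\mu$.*

**Proof.** Jensen's inequality gives
$$(1-2\kappa)\ln(\beta-\beta_s)\ge\int_{\Gamma_0}\ln(\ell|D|^2)\,d\omega+(1-2\kappa)\ln G,$$
$$\kappa\ln\frac v{2\kappa}\ge\int_{\Gamma_1}\ln(|\ell||D|^2h^{1/2})\,d\omega .$$
Add these inequalities, and use Lemma 1 and $\int\ln|D|\,d\omega\ge\ln D(\theta)$. For $G>0$ the result is
$$J(D)\,(1-\beta_s/\beta)^{1-2\kappa}\ge K_\theta G^{1-2\kappa}. \tag{12}$$

For the converse we use the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3). It states that $G$ is the infimum of $\int e^\chi d\nu$ over continuous $\chi$ on $[\lambda_1,\infty]$ with $\int\chi\,d\omega_0=0$. We may take $\chi$ to be Lipschitz on the arc $B(\Gamma_0)$.

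Extend $\chi$ to conjugation-symmetric Lipschitz functions $\chi_j$ on the circle that are uniformly bounded above and converge to $-\frac12\ln h$ in $L^1(\Gamma_1,\omega)$. Let $P_j$ be the outer function with $|P_j|^2=e^{\chi_j}$ and $P_j(\theta)>0$. It is bounded, continuous and zero-free on $\bar S$. For $D=P_j/\Xi$, Lemma 1 gives
$$\beta=\int e^\chi d\nu,\qquad v=\int_{\Gamma_1}e^{2\chi_j}h\,d\omega\to2\kappa,\qquad D(\theta)^{-2}\to K_\theta .$$
For $J^*$, take $\chi=0$, so that $\beta^*=L$.

It remains to approximate such a $D$ from $\mathcal A$. First multiply it by $e^{\eta\zeta^2}$. As $\eta\downarrow0$, the quantities $\beta$, $v$ and $D(\theta)$ converge, and $\beta^*$ stays at most $L$. Next convolve vertically with a normal density of small variance. Moving the contour to $\Gamma_0$ shows that the result extends to an element of $\mathcal A$.

As the variance tends to zero, these elements converge in the norm $\sup_{\bar S}e^{|\Im\zeta|}|D|$, in which all the functionals are continuous. Finally, $\mathcal A$ is separable in this norm, which does not involve $\mu$. □

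### 4.2. The efficiency bound at a given law

We move the leading atom and hide the move by a rapid oscillation of the mixing density. The exact constant requires the oscillation to be as large as positivity allows.

**Proposition 2.** *Let $\mu$ be a Szegő mixture, $z>0$ and $0<c<1$. There are $\mu_k^\pm\in\mathcal P$ of the form (3), with the same $\lambda_1$ and with $C_k^\pm\to C$, such that*
$$\gamma(\mu_k^\pm)-\gamma\sim\pm c'\Delta_k\quad\text{for some }c'\in(c,1).$$
*For either sign, any events $E_k$ and any subsequence,*
$$\limsup\mathbb P_{\mu_k^\pm}(E_k)\le\varepsilon\quad\Longrightarrow\quad\limsup\mathbb P_\mu(E_k)<\Phi(z-z_\varepsilon). \tag{13}$$

**Proof.** All analytic functions below commute with complex conjugation.

*Step 1: amplitude and phase.* Let $M_0\in H^1(\omega)$ be the outer function with modulus $W/(1-2\kappa)$ on $\Gamma_0$ and $h^{1/2}$ on $\Gamma_1$, normalised to be positive at $\theta$. Then $W\omega_0$ is the image of $|M_0|\,d\omega$ on $\Gamma_0$, and
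$$M_0(\theta)=e^{\Lambda/\pi}\{G/(1-2\kappa)\}^{1-2\kappa}.$$
Fix $r\in(c,1)$, then a small $\delta>0$, and then a small $\eta>0$.

Let $\upsilon=M_0/(B|M_0|)$ on $\Gamma_0$. Convolving $\upsilon$ with a narrow normal density gives an entire function $Q$, bounded on $\bar S$, with $|Q|\le1$ on $\Gamma_0$. We can arrange that $|Q-\upsilon|\le\delta$ on $\Gamma_0$ outside a symmetric set $\mathcal N$ with $\omega(\mathcal N)\le\eta$.

We damp the amplitude on $\mathcal N$ by a device in the spirit of Havin (1973). Let $\Psi$ be the analytic function whose real part is the Poisson integral of $\eta^{1/2}+\eta^{-1/2}1_{\mathcal N}$, and put $\Omega=1/(1+\Psi^\delta)$. Then
$$|\Omega|\le1,\qquad|\arg\Omega|\le\delta\pi/2,\qquad|\Omega|\le\eta^{\delta/2}\ \text{on }\mathcal N .$$
Since $0<\Psi(\theta)\le2\eta^{1/2}$, we have $c':=r\Omega(\theta)>c$ for small $\eta$. Set $M=M_0\Omega$.

*Step 2: the perturbation.* Define
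$$e^{-\pi\tau}=\frac{Cz^2}{8\kappa k},\qquad q=\pm e^{-\tau\zeta},\qquad V=\frac{rMq}{1-rQq},\qquad s=-\frac{2V(\theta)}C=O(k^{-\kappa}).$$
For large $k$, the bounded function $Qq$ has modulus at most one on both sides of $S$, and hence in $S$. Thus $V\in H^1(\omega)$. Let $\nu_k^*$ be the image under $\lambda$ of the measure $2\Re\{V/(B-s)\}\,d\omega$ on $\Gamma_0$. Its total variation is bounded in $k$.

We claim that $\nu+\nu_k^*\ge0$ for large $k$. It suffices to show that $2\Re\{V/(B-s)\}\ge-|M_0|$ on $\Gamma_0$. Outside $\mathcal N$,
$$\frac V{B-s}=|M|\Big\{\frac{r\upsilon q}{1-r\upsilon q}+O(\delta+|s|)\Big\},$$
with a constant depending only on $r$. For $|x|=1$,
$$2\Re\frac{rx}{1-rx}\ge-1+\frac{1-r}{1+r}.$$
So the required inequality holds outside $\mathcal N$ if $\delta$ is small. On $\mathcal N$, we have $|2V/(B-s)|\le4\eta^{\delta/2}|M_0|/(1-r)\le|M_0|$ if $\eta$ is small.

*Step 3: the new atom.* Put
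$$\theta_s=B^{-1}(s),\qquad\alpha_k=\lambda(\theta_s),\qquad C_k=CV(\theta_s)/V(\theta),\qquad\mu_k^\circ=C_k\delta_{\alpha_k}+\nu+\nu_k^* .$$
Since $\tau s\to0$, we have $C_k\to C$. By Lemma 1(b), $\gamma\alpha_k-1\sim-s\sin^2\theta$. Therefore
$$|1/\alpha_k-\gamma|\sim\frac{2\gamma\sin^2\theta}{C}\,c'M_0(\theta)e^{-\tau\theta}=c'\Delta_k ,$$
and the two signs of $q$ give opposite displacements.

For $F\in H^1(\omega)$, Cauchy's formula in the disc reads
$$\int\frac F{B-s}\,d\omega=\frac{F(\theta_s)-F(\theta)}s .$$
Take $F=2Ve^{-\lambda y}$ with $y\ge0$. By symmetry, the integral over $\Gamma_0$ is $\int e^{-\lambda y}d\nu_k^*$. By the choice of $s$, the right side is $Ce^{-\alpha y}-C_ke^{-\alpha_ky}$. Hence
$$\int e^{-\lambda y}\,d(\mu_k^\circ-\mu)=-2\int_{\Gamma_1}e^{-\lambda y}\frac V{B-s}\,d\omega . \tag{14}$$
Uniformly on $\Gamma_1$,
$$|V/(B-s)|\le(r+o(1))\,e^{-\pi\tau/2}h^{1/2}. \tag{15}$$
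Taking $y=0$ shows that $\mu_k^\circ$ has mass $1+O(k^{-1/2})$. Normalise it to obtain $\mu_k^\pm$.

*Step 4: the likelihood ratio.* Let $f(y)=\int\lambda e^{-\lambda y}d\mu$, so that $f\ge C\alpha e^{-\alpha y}$, and define $f_k^\circ$ likewise from $\mu_k^\circ$. We may differentiate (14), because $\int_{\Gamma_1}|\lambda|h^{1/2}d\omega<\infty$. Plancherel's formula, (5) and (15) give
$$\int_0^\infty\frac{(f_k^\circ-f)^2}f\,dy\le\frac4C\int_{\Gamma_1}\Big|\frac V{B-s}\Big|^2\frac{d\omega}h\le\frac{r^2z^2+o(1)}k .$$
Let $1+d_k$ be the likelihood ratio of one observation after normalisation. Under $\mu$, we have $\mathbb Ed_k=0$ and $\limsup k\,\mathbb Ed_k^2\le r^2z^2$.

The differentiated identity also gives $|d_k(y)|=O(k^{-1/2})e^{\alpha y/2}$. For fixed $\xi>0$, the inequality $|d_k(y)|>\xi$ therefore forces $y>y_k:=\gamma\ln k-\text{const}$.

Now use the mixture representations, together with $C_k\to C$ and $(\alpha_k-\alpha)\ln k\to0$. For $x\ge0$ they give $d_k(y_k+x)\to0$, with the uniform bounds
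$$d_k(y_k+x)=O(e^{\alpha x/4}),\qquad kf(y_k+x)=O(e^{-\alpha x}).$$
By dominated convergence, $k\,\mathbb E[d_k^2;|d_k|>\xi]\to0$. This is Lindeberg's condition.

Along any subsequence on which $k\,\mathbb Ed_k^2\to\varsigma^2$, the log-likelihood ratio of the sample thus converges to the normal law with mean $-\varsigma^2/2$ and variance $\varsigma^2$. Under the premise of (13), the Neyman–Pearson lemma gives $\limsup\mathbb P_\mu(E_k)\le\Phi(\varsigma-z_\varepsilon)$. Since $\varsigma\le rz<z$, (13) follows. □

**Theorem 2.** *For every valid lower bound $\underline\gamma$, every Szegő mixture $\mu$, every $z>0$ and every $c\in(0,1)$,*
$$\limsup_{k\to\infty}\mathbb P_\mu\big(\gamma-\underline\gamma\le c\Delta_k\big)<\Phi(z-z_\varepsilon).$$

**Proof.** For large $k$, the event implies $\underline\gamma>\gamma(\mu_k^-)$. Apply validity and (13). □

**Remark 1.** The bound does not depend on the threshold. Multiply $u$ by a fixed $e^y>1$. Then $Ck$ is asymptotically multiplied by $e^{-\alpha y}$, and $G/C$ is multiplied by $\exp(-\alpha y\int\ell\,d\omega_0)$. By Lemma 1(c), the two changes cancel exactly in (4).

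### 4.3. Minimax point estimation

Fix $\lambda_1>0$, $L\in(0,1)$ and a non-degenerate compact interval $I\subset(1/\lambda_1,\infty)$. Let $\mathcal F$ consist of the laws given by (1) and (3) with $\gamma\in I$ and with $\nu$ signed, of total variation at most $L$. Here $\rho=1-\gamma\lambda_1$.

Let $\Delta_k^*(\gamma)$ be (4) with $G=L$, $C=1-L$ and $z=z_\varepsilon$. For an estimator $\tilde\gamma$, put
$$\mathcal R_k(c)=\sup_{\mathcal F}\ \max\Big\{\mathbb P\big(\tilde\gamma-\gamma>c\Delta_k^*(\gamma)\big),\ \mathbb P\big(\gamma-\tilde\gamma>c\Delta_k^*(\gamma)\big)\Big\}.$$

**Theorem 3.** *If $0<c<1$, every estimator has $\liminf\mathcal R_k(c)>\varepsilon$, even when $\mathcal F$ is restricted to $\nu\ge0$. If $c>1$, there is an AMOP estimator, tuned from $(\lambda_1,L,I,c,\varepsilon)$ and the data, with $\limsup\mathcal R_k(c)\le\varepsilon$.*

**Proof.** Let $c<1$. Take $\gamma$ interior to $I$ and $\nu=L'\omega_0$, with $L'<L$ close to $L$. Then $G=L'$. Proposition 2, with $z=z_\varepsilon$, gives laws $\mu_k^\pm$ that eventually lie in $\mathcal F$. Their indices $\gamma_k^\pm$ can be made to satisfy $|\gamma_k^\pm-\gamma|>c\Delta_k^*(\gamma_k^\pm)$, because $\Delta_k^*(\gamma_k^\pm)\sim\Delta_k^*(\gamma)$.

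Suppose that $\limsup\mathcal R_k(c)\le\varepsilon$ along a subsequence. By (13), both $\mathbb P_\mu(\tilde\gamma\le\gamma)$ and $\mathbb P_\mu(\tilde\gamma\ge\gamma)$ would eventually be below $1/2$, which is impossible.

Now let $c>1$. By Lemma 2, continuity and compactness, there is a finite subset of $\mathcal A$ that contains, for each $\gamma\in I$, a function with $J^*(D)<cK_\theta L^{1-2\kappa}$.

Set aside $\lfloor\sqrt k\rfloor$ observations, and let $S_0$ be the empirical survival function of their logarithms. Estimate $\alpha$ by $\tilde\alpha=\ln\{S_0(y)/S_0(y+1)\}$ with $y=\sqrt{\ln k}$, truncated to the admissible range and defined arbitrarily there if $S_0(y+1)=0$. Uniformly over $\mathcal F$, the error is
$$O(e^{-(\lambda_1-\alpha)y})+O_p(e^{\alpha y}k^{-1/4})=o_p(\ln^{-2}k).$$
Use $\iota=0$, $a=\tilde\alpha/2$, $b=\lambda_1-a$, and the member of the finite set that minimises $J^*$ at $\tilde\alpha$. Take $e^{\pi\tau}=kT$, with $T$ from (10) evaluated at $\tilde\alpha$, $\beta=\beta^*$ and $C=1-L$. Apply (2) to the remaining observations.

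Consider any sequence of laws in $\mathcal F$ and of pilot values with error at most $\ln^{-2}k$. Pass to a subsequence on which $D$ is constant and $\alpha_k$ and $C_k\ge1-L$ converge. The quantity $(\beta^*+z_\varepsilon\sigma)/N_k$ decreases in $\lim C_k$. By (11), its ratio to $\Delta_k^*(\gamma_k)$ therefore has upper limit below $c$. Theorem 1(i) and (9) bound both error probabilities by $\varepsilon+o(1)$. □

## 5. An adaptive choice of the weights

The following algorithm uses only $\varepsilon$, $z$ and a tolerance $\eta\in(0,1)$. It involves a deterministic sequence $j_k\to\infty$, specified after the steps.

**Algorithm 5.1.**

**Step 1.** Set aside $\lfloor\sqrt k\rfloor$ observations.

**Step 2.** Consider the quadruples $(\alpha',\lambda_1',C',\nu')$ that define a Pareto mixture as in (3), with $\lambda_1'\le k$, $\nu'$ finitely supported, and all data rational. Keep those whose survival function is uniformly within $k^{-1/5}$ of the empirical one from Step 1. In a fixed enumeration, choose the first whose $\lambda_1'$ is within $1/k$ of the supremum over those kept. Mark all quantities computed from it with a tilde.

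**Step 3.** Take $D=D_j$, where $j\le j_k$ is the least index with $\tilde J(D_j)\le(1+\eta/2)\min_{i\le j_k}\tilde J(D_i)$.

**Step 4.** With $\tilde T$ from (10), put
$$\iota=1,\qquad a=\frac{\tilde\alpha}2,\qquad b=\frac a{\cos\{\tilde\theta(1-\eta/\ln k)\}},\qquad e^{\pi\tau}=k\tilde T .$$

**Step 5.** Compute (8) from the remaining observations. If Step 2 has no solution, or if $\tilde T=0$, return $0$ instead.

To specify $j_k$, let $\mathcal K_j$ be the set of quadruples with $1/j\le\alpha$, $\alpha+1/j\le\lambda_1\le j$, $0\le C\le1$, and $\nu\ge0$ of mass $1-C$ on $[\lambda_1,\infty]$. This set is compact under weak convergence, and each $J(D_i)$ is continuous on it.

Consider the pairs in $\mathcal K_j$ whose values of $\alpha$ and of $\lambda_1$ differ by at most $1/\ln k$, and whose survival functions differ by at most $2k^{-1/5}$ on $(1,\infty)$. Let $e_k(j)$ be the supremum of the differences in $J(D_i)$ over these pairs and over $i\le j$. Compactness and uniqueness of Laplace transforms give $e_k(j)\to0$ for each $j$. Choose $j_k\to\infty$ so slowly that $e_k(j_k)\to0$.

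Since $\rho$ appears in the exponent of (4), the algorithm needs it with error $o(1/\ln k)$. Szegő's condition supplies this accuracy.

**Lemma 3.** *Let $\mu$ be a Szegő mixture. Consider any sequence of quadruples with $\tilde\lambda_1\ge\lambda_1-1/k$ and with survival functions within $2k^{-1/5}$ of (1). Then $\tilde C\to C$, $\tilde\nu\to\nu$ weakly, and*
$$|\tilde\alpha-\alpha|+|\tilde\lambda_1-\lambda_1|=o(1/\ln k).$$

**Proof.** Convergence of Laplace transforms gives $\tilde\mu\to\mu$ weakly. Since $\tilde\nu$ has no mass below $\lambda_1-1/k$, it follows that $\tilde\alpha\to\alpha$, $\tilde C\to C$ and $\tilde\nu\to\nu$. Since $\lambda_1\in\operatorname{supp}\nu$, also $\tilde\lambda_1\to\lambda_1$.

For a polynomial $P$ in $x=e^{-\lambda}$, let $\|P\|_1$ be the sum of the moduli of its coefficients. Then
$$\Big|\int P\,d(\mu-\tilde\mu)\Big|\le2k^{-1/5}\|P\|_1 .$$
Let $N=\lfloor\delta\ln k\rfloor$, with $\delta$ small. The choice $P=(x-e^{-\tilde\alpha})x^N$ gives
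$$C\,|e^{-\alpha}-e^{-\tilde\alpha}|\,e^{-N\alpha}=O(k^{-1/5}+e^{-N\lambda_1}).$$
So $\tilde\alpha-\alpha$ decays at least as fast as a power of $k$.

Next take
$$P=(x-e^{-\alpha})(x-e^{-\tilde\alpha})\,\mathcal T_N(xe^{\tilde\lambda_1})^2,$$
where $\mathcal T_N$ is the Chebyshev polynomial. This $P$ vanishes at both leading atoms and has modulus at most one on the support of $\tilde\nu$. For large $k$ it is non-negative on the support of $\nu$. Also $\|P\|_1=e^{O(N)}$. For small $\delta$, therefore, $\int P\,d\nu\le1+o(1)$.

Fix $\xi>0$, and put $d=\xi/N$ and $I_d=[\lambda_1,\lambda_1+d]$. Suppose that $\tilde\lambda_1\ge\lambda_1+2d$ along a subsequence. On $I_d$ we then have $xe^{\tilde\lambda_1}\ge e^d\ge\cosh\sqrt{2d}$, so that $\mathcal T_N\ge\frac12e^{N\sqrt{2d}}$. Hence $\nu(I_d)=O(e^{-\xi/\sqrt d})$.

Since $\omega_0(I_d)\asymp\sqrt d$, the left side of Jensen's inequality
$$\omega_0(I_d)\ln\frac{\nu(I_d)}{\omega_0(I_d)}\ge\int_{I_d}\ln W\,d\omega_0$$
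has a negative upper limit. The right side tends to zero, because $\ln W$ is integrable. This contradiction proves the lemma. □

**Theorem 4.** *Let $z>0$ and $c>1$, and choose $\eta\in(0,1)$ with $(1+\eta)^2e^\eta<c$. The bound returned by Algorithm 5.1 is valid. At every Szegő mixture $\mu$, it satisfies*
$$\liminf_{k\to\infty}\mathbb P_\mu\big(\gamma-\underline\gamma\le c\Delta_k\big)\ge\Phi(z-z_\varepsilon).$$

**Proof.** Validity follows from Proposition 1.

With probability tending to one, the empirical survival function from Step 1 is within $k^{-1/5}/2$ of (1). Condition on any sequence of such outcomes. Rational approximations of $\mu$ with $\lambda_1'\ge\lambda_1$ are then kept in Step 2, so Lemma 3 applies.

By the choice of $j_k$, we have $\max_{i\le j_k}|\tilde J(D_i)-J(D_i)|\to0$. By Lemma 2, the minimum in Step 3 tends to $K_\theta G^{1-2\kappa}>0$. The selected index is therefore bounded, and eventually
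$$J(D)\le(1+\eta)K_\theta G^{1-2\kappa}.$$
Pass to a subsequence on which $D$ is constant. Then $\tilde T$ converges to the value $T$ in (10).

Inequality (12) gives $(1-2\kappa)\beta_s/\beta\le\ln(1+\eta)\le\eta$. By (10),
$$\beta+\beta_s+z\sigma\le(1+\eta)(\beta+z\sigma).$$

By Lemma 3, the shift in Step 4 dominates the estimation errors. Thus $a+b\le\lambda_1$ eventually, and $\theta_k=\theta(1-\eta/\ln k)+o(1/\ln k)$. Theorem 1 applies to the remaining $k(1+o(1))$ observations, with $e^{\tau\theta_k}\sim e^{-\eta\kappa}(kT)^\kappa$.

The event $Z_k\le z-z_\varepsilon$ has limiting probability $\Phi(z-z_\varepsilon)$. On it, (9), Theorem 1(ii) and (11) give
$$\gamma-\underline\gamma\le\{(1+\eta)^2e^{\eta\kappa}+o_p(1)\}\,\Delta_k .$$
The sequence of pilot outcomes was arbitrary, so the result holds unconditionally. □

## 6. Concluding remarks

- At Szegő mixtures, averages over negative orders already reach the efficiency bound within any prescribed factor. Orders near $1/\gamma$, or any other device, cannot improve a valid lower bound beyond it.

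- Szegő's condition requires no smoothness and no third-order expansion. It holds, for instance, whenever $\nu$ dominates a positive multiple of a gamma law shifted to $\lambda_1$. If $\nu$ also has an atom at $\lambda_1$, the model lies in the Hall–Welsh class.

- The singular part of $\nu$ affects (4) only through $C$. By Jensen's inequality, $G\le1-C$, with equality exactly when $\nu$ is a multiple of $\omega_0$. This identifies the least favourable mixing law.

- The Fréchet and Student models have signed, discrete $\nu$. They are covered by Theorem 1 and by the worst-case guarantee of Theorem 3. We make no claim of pointwise optimality for them.

- The results are asymptotic, for a fixed threshold and $\rho<0$. Since $\tau$ grows only like $\pi^{-1}\ln k$, convergence may be slow. Algorithm 5.1 proves that the bound can be approached, but its numerical implementation and finite-sample behaviour have not been studied.

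## References

Armstrong, T.B., Kolesár, M., 2018. Optimal inference in a class of regression models. Econometrica 86, 655–683.

Beran, J., Schell, D., Stehlík, M., 2014. The harmonic moment tail index estimator: asymptotic distribution and robustness. Ann. Inst. Statist. Math. 66, 193–220.

Brilhante, M.F., Gomes, M.I., Pestana, D., 2013. A simple generalisation of the Hill estimator. Comput. Statist. Data Anal. 57, 518–535.

Brown, H.J., Grabovsky, Y., 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Carpentier, A., Kim, A.K.H., 2015. Adaptive and minimax optimal estimation of the tail coefficient. Statist. Sinica 25, 1133–1144.

Donoho, D.L., 1988. One-sided inference about functionals of a density. Ann. Statist. 16, 1390–1420.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Drees, H., 2001. Minimax risk bounds in extreme value theory. Ann. Statist. 29, 266–294.

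Dupuis, P., Ellis, R.S., 1997. A Weak Convergence Approach to the Theory of Large Deviations. Wiley.

Garnett, J.B., 1981. Bounded Analytic Functions. Academic Press.

Gomes, M.I., Henriques-Rodrigues, L., Pestana, D., 2022. Non-regular frameworks and the mean-of-order p extreme value index estimation. J. Stat. Theory Pract. 16, 37.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. 12, 1079–1084.

Havin, V.P., 1973. Weak completeness of the space $L^1/H_0^1$. Vestnik Leningrad. Univ. 13, 77–81.

Henriques-Rodrigues, L., Caeiro, F., Gomes, M.I., 2026. Nonlinear reduced-bias extreme value index estimators: a comparative study. arXiv:2610.34308.

Huber, P.J., 1968. Robust confidence limits. Z. Wahrsch. Verw. Gebiete 10, 269–278.

Paulauskas, V., Vaičiulis, M., 2013. On an improvement of Hill and some other estimators. Lith. Math. J. 53, 336–355.

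Szegő, G., 1975. Orthogonal Polynomials, fourth ed. American Mathematical Society.

Trefethen, L.N., 2020. Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. 60, 901–915.
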